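\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Precision Needed to Recover Weighted Automata under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for weighted automata rest on the theorem of Carlyle, Paz and Fliess: a function whose Hankel matrices have low rank is computed by a small weighted automaton.
We study what remains of this theorem when values are known only up to an error $\Delta$.
For words of length $\ell$, known techniques for tensor trains turn Hankel matrices that are entrywise $\Delta$-close to rank $n$ into an automaton with error $n^{O(\log \ell)}\Delta$.
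We prove that the logarithmic exponent is necessary, and we determine it asymptotically.
For fixed $\ell$, growing $n$ and unrestricted alphabets, the optimal exponent of $n$ is $\frac12\log_2\ell$ up to an additive $O(\log\log\ell)$, even if automata of any quasi-polynomial size are allowed.
Over the binary alphabet, automata of polynomial size cannot guarantee error $\mathrm{poly}(n,\ell)\cdot\Delta$.
These results are unconditional.
When the values are obtained by rounding those of an $n$-state automaton, a good automaton exists but is hard to find.
Under the quadratic residuosity assumption, no polynomial-time active learner whose hypotheses are weighted automata achieves error $\mathrm{poly}(n,\ell)\cdot\Delta$.
\end{abstract}

\section{Introduction}

Weighted automata assign numbers to words and serve as finite descriptions of costs, probabilities and other quantitative features of systems.
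Over the rationals, they can be learned in polynomial time from value and equivalence queries~\cite{BBBKV}, in the style of Angluin~\cite{Angluin}.
The reason is a local-to-global principle.
Cut all words at some position and arrange their values in a matrix, with prefixes as rows and suffixes as columns.
If these \emph{Hankel matrices} have low rank, then a single small automaton computes all the values~\cite{CP,Fliess,Nisan}.

Exact values are often unavailable.
For this reason, Michaliszyn and Otop~\cite{MO} proposed to learn automata that reveal only an interval containing the value of a word.
They studied deterministic automata, noted that the right congruence has no counterpart in their setting, and identified several obstacles to polynomial-time learning.
Their intervals may be arbitrarily wide, and the learner has to reproduce them exactly.
One may hope that the difficulty disappears if the intervals are narrow and the learned automaton may err by polynomially more than their width.
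Logarithmically many additional bits of precision would then be enough to synthesize a specification.

For deterministic automata, the local-to-global principle does survive this relaxation (Remark~\ref{r:det}).
We show that for general weighted automata it fails, and we measure by how much.

\subsection{Our framework}
We consider weighted automata over the reals and words of a given length $\ell$.
A \emph{partially-observable weighted automaton} (POWA) reveals its values rounded to a grid of step $\Delta$.
The \emph{loss} of an approximating automaton is its largest error divided by $\Delta$.

We ask two questions.
The first is structural: if every Hankel matrix of a function is entrywise $\Delta$-close to a matrix of rank $n$, what loss can a small automaton achieve?
The second is algorithmic: if the function is the observation of an $n$-state POWA, what loss can an efficient active learner achieve?

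\subsection{Results}
Our main contribution consists of lower bounds for both questions. Logarithms are binary.
\begin{itemize}
\item For the structural question, fix $k\ge2$ and $\ell\ge k^22^k$.
For all large $n$ and a suitable alphabet, the loss can exceed $n^{(k-1)/2}$ for every automaton with at most $2^{n^\theta}$ states, where $\theta>0$ depends on $k$ (Theorem~\ref{t:lower}).
Over the binary alphabet, the loss of polynomial-size automata is not bounded by any polynomial in $n$ and $\ell$ (Corollary~\ref{c:binary}).
\item For both questions, the loss $3(19\lceil\sqrt n\rceil)^{\lceil\log\ell\rceil}$ is achievable with $O(n\ell)$ states (Theorem~\ref{t:upper}).
Hence, for large fixed $\ell$ and unrestricted alphabets, the optimal exponent of $n$ in the structural question lies between
\[ \tfrac12\log\ell-\log\log\ell-1 \qquad\text{and}\qquad \tfrac12\lceil\log\ell\rceil . \]
\item Under the quadratic residuosity assumption, no polynomial-time learner whose hypotheses are weighted automata learns POWA with polynomial loss.
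This holds over the binary alphabet, with polynomially many intervals, and for hypotheses of any polynomial size (Theorem~\ref{t:hard}).
\end{itemize}

Both lower bounds come from one algebraic fact (Lemma~\ref{l:cancel}).
There is a polynomial that is divisible by each of its variables on all sequences with few changes of value, although on constant sequences it is a power whose degree does not depend on the number of variables.
It lets us hide a division from every single cut, while an automaton, which passes through all the cuts, still has to perform it.

\subsection{Related work}
On words of a fixed length, weighted automata are known in numerical analysis as \emph{tensor trains}.
In the Frobenius norm, passing from Hankel matrices to a tensor train loses only a factor $\sqrt{\ell-1}$~\cite{Oseledets}.
A specification, however, should be accurate on every word.
Entrywise bounds have been studied for cross approximation~\cite{OT}, the numerical counterpart of an observation table.
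Savostyanov~\cite{Savostyanov} proved a bound with an exponent logarithmic in $\ell$ and a base that involves the rank and a condition number.
Osinsky~\cite{Osinsky} removed the condition number; see also~\cite{Qin}.
Theorem~\ref{t:upper} follows their halving scheme and uses submatrices larger than the rank, as in~\cite{OZ}.
We include its proof to have an explicit exponent and a learning algorithm, and we claim no novelty for the method.
We know of no earlier lower bound whose exponent grows with $\ell$.

Golowich, Liu and Shetty~\cite{GLS} learn language models of approximately low logit rank with polynomial error amplification.
Their guarantee is distributional, and their hypotheses are not required to be automata, so our lower bounds do not apply to their algorithm.

Cryptographic hardness of learning automata goes back to Kearns and Valiant~\cite{KV}, and hardness with membership queries to Angluin and Kharitonov~\cite{AK}.
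Those results hide the values of the target.
In our reduction all observations are publicly computable, and only the automaton is hard to find.
We borrow the repetition of inputs from~\cite{PW}, the precomputed powers from~\cite{KV}, and the lossy mode of Goldwasser--Micali encryption from~\cite{GM,BHY}.

\section{Preliminaries}

For a word $w$ over a finite alphabet $\Sigma$, we write $w[i,j]$ for its factor from position $i$ to position $j$.
Two functions, or two matrices, are \emph{$\Delta$-close} if they differ by at most $\Delta$ at every argument.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.
We use the Eckart--Young theorem: the squared Frobenius distance from a matrix with singular values $\sigma_1\ge\sigma_2\ge\dots$ to the matrices of rank at most $n$ is $\sum_{i>n}\sigma_i^2$.

\paragraph{Automata and width.}
A \emph{weighted automaton} (WA) with $n$ states consists of a row vector $\iota$, a column vector $\varphi$ and a real $n\times n$ matrix $M(a)$ for each $a\in\Sigma$.
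Its value on $a_1\dots a_\ell$ is $\iota M(a_1)\cdots M(a_\ell)\varphi$.
The deterministic automata of~\cite{MO}, which add up the weights along a run, are WA with one additional state that accumulates the sum.

A function $h\colon\Sigma^\ell\to\R$ has \emph{width} at most $r$ if $h(a_1\dots a_\ell)=M_1(a_1)\cdots M_\ell(a_\ell)$, where $M_t(a)$ is an $r_{t-1}\times r_t$ matrix, $r_0=r_\ell=1$ and all $r_t\le r$.
A WA with $n$ states defines a function of width at most $n$ on $\Sigma^\ell$.
Conversely, a function of width $r$ is computed by a WA with at most $r(\ell+1)$ states.
By taking direct sums and Kronecker products, we see that width is subadditive under sums and submultiplicative under products.
Moreover, a product of functions of width at most $r$ that depend on pairwise disjoint intervals of positions has width at most $r$.

For $0<t<\ell$, the \emph{Hankel matrix} of $g\colon\Sigma^\ell\to\R$ at the \emph{cut} $t$ is $H_t(g)=(g(us))_{u\in\Sigma^t,\,s\in\Sigma^{\ell-t}}$.
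The function $g$ has width at most $n$ if and only if all its Hankel matrices have rank at most $n$~\cite{Nisan,Oseledets}.

\paragraph{Fingerprints.}
We use small-bias sets~\cite{NN} in the following standard form.

\begin{lemma}\label{l:finger}
Let $N\ge4(b+1)/\varepsilon^2$, draw $s_1,\dots,s_N\in\bits^b$ independently and uniformly, and put $\kappa(z)=\frac1N\sum_j(-1)^{\ip{s_j,z}}$.
Then $\kappa(0)=1$, and with probability at least $1-2^{-b}$ we have $|\kappa(z)|\le\varepsilon$ for all $z\neq0$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality and the union bound, the probability of failure is at most $2^{b+1}e^{-N\varepsilon^2/2}\le2^{-b}$. \qed
\end{proof}

If $z$ depends linearly (modulo $2$) on the bits of a word, then $\kappa(z)$ is a sum of $N$ functions of width $1$, so it has width at most $N$.

\section{Our framework}

A \emph{POWA} consists of a length $\ell$, a WA $\aut$ with rational weights whose values on $\Sigma^\ell$ lie in $[-1,1]$, and a \emph{resolution} $\Delta$ such that $1/\Delta$ is a positive integer.
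The intervals $[(j-\frac12)\Delta,(j+\frac12)\Delta)$, for integers $|j|\le1/\Delta$, cover $[-1,1]$.
The \emph{observation} of $w\in\Sigma^\ell$ is the centre of the interval that contains $\aut(w)$.

A \emph{learner with loss $L$} receives $\Sigma$, $\ell$, $\Delta$ and a bound $n$ on the number of states of $\aut$.
A \emph{membership query} returns the observation of a word.
An \emph{equivalence query} consists of an explicitly listed WA with rational weights, called the hypothesis.
The teacher returns any word of length $\ell$ on which the hypothesis and $\aut$ differ by more than $L\Delta$.
If there is no such word, the learner has succeeded.

We call $g\colon\Sigma^\ell\to\R$ \emph{locally $(n,\Delta)$-recognizable} if each $H_t(g)$ is $\Delta$-close to a matrix of rank at most $n$.
The matrices for different cuts may be unrelated.
The observation function of an $n$-state POWA has this property.

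\begin{remark}[Deterministic automata]\label{r:det}
The deterministic analogue of this notion has only linear loss.
Suppose that for each $t$ there are $n$ representatives in $\Sigma^t$ such that every $u\in\Sigma^t$ has a representative $u'$ and a number $c$ with $|g(us)-g(u's)-c|\le\Delta$ for all $s$.
Take the representatives as states, and move from $u$ over $a$ to the representative of $ua$ with the corresponding weight $c$.
In the last step, add also the value of $g$ on the representative reached.
Each step contributes an error of at most $\Delta$, so the sum of the weights is $\ell\Delta$-close to $g$.
\end{remark}

\section{Limits of active learning of POWA}

We first establish the upper bound. We then construct the polynomial behind the lower bounds and apply it to the two questions in turn.

\subsection{A learning algorithm}

The learner keeps a table of about $4n$ prefixes and $4n$ suffixes at each cut, and replaces the inverse of the table by a regularized inverse.

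Let $g$ be locally $(n,\Delta)$-recognizable. Fix a cut $t$ and a number $\tau\ge4\sqrt n\Delta$.
For lists $U$ of words from $\Sigma^t$ and $S$ of words from $\Sigma^{\ell-t}$, possibly with repetitions, let $g(U,S)$ be the matrix of the values $g(us)$. Put
\[ G=g(U,S)/\tau,\qquad \Phi=\det(\Id+GG^T)=\det(\Id+G^TG),\qquad W=G^T(\Id+GG^T)^{-1}/\tau . \]
As $\sigma/(1+\sigma^2)\le\frac12$, we have $\|W\|\le1/(2\tau)$.
A pair $(u,s)$ is \emph{improving} if appending $u$ to $U$ and $s$ to $S$ multiplies $\Phi$ by more than $8$.

\begin{lemma}\label{l:exchange}
Let $|U|=|S|=4n-1$.
If $(u,s)$ is improving, then we can append it and delete one word from each list so that $\Phi$ is at least doubled.
Otherwise,
\[ \|g(u,S)W\|\le3,\qquad\|Wg(U,s)\|\le3,\qquad|g(us)-g(u,S)Wg(U,s)|\le3\tau . \]
\end{lemma}
\begin{proof}
The extended matrix $G'$ has order $4n$, and its squared Frobenius distance from rank $n$ is at most $16n^2\Delta^2/\tau^2\le n$.
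Its singular values thus satisfy $\sum_i\sigma_i^2/(1+\sigma_i^2)\le2n$.
Hence $(\Id+G'G'^T)^{-1}$ has trace at least $2n$, and so a diagonal entry at least $\frac12$.
By Cramer's rule, deleting the corresponding row multiplies $\Phi$ by that entry.
The same argument applies to the $4n$ columns of the remaining matrix. This proves the first claim.

For the second, let $X=(\Id+GG^T)^{-1}$ and $Y=(\Id+G^TG)^{-1}$, so that $G^TX=YG^T$. The matrix
\[ Z=\begin{pmatrix}\Id&G\\-G^T&\Id\end{pmatrix}\quad\text{has determinant $\Phi$ and inverse}\quad\begin{pmatrix}X&-XG\\G^TX&Y\end{pmatrix}. \]
Put $a=g(u,S)/\tau$, $b=g(U,s)/\tau$ and $\rho=g(us)/\tau-aG^TXb$.
Appending $(u,s)$ adds two rows and two columns to $Z$.
This multiplies $\Phi$ by the determinant of the Schur complement, which is
\[ (1+aYa^T)(1+b^TXb)+\rho^2 . \]
If this number is at most $8$, then $aYa^T$, $b^TXb$ and $\rho^2$ are all less than $9$.
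Finally, $\|g(u,S)W\|^2=aYG^TGYa^T\le aYa^T$, and likewise $\|Wg(U,s)\|^2\le b^TXb$. \qed
\end{proof}

\begin{theorem}\label{t:upper}
Let $L=(19\lceil\sqrt n\rceil)^{\lceil\log\ell\rceil}$.
Every locally $(n,\Delta)$-recognizable function on $\Sigma^\ell$ is $2L\Delta$-close to a function of width less than $4n$.
Moreover, POWA can be learned with loss $3L$ in deterministic time polynomial in $n$, $\ell$, $|\Sigma|$ and $\log(1/\Delta)$.
\end{theorem}
\begin{proof}
Let $g$ be locally $(n,\Delta)$-recognizable, with $\Delta>0$. Put $\nu=\lceil\sqrt n\rceil$ and $e_p=2\Delta(19\nu)^p$.
Split the interval $[0,\ell]$ recursively at rounded midpoints until the intervals have length $1$.
The \emph{level} of $[i,j]$ is $\lceil\log(j-i)\rceil$, so the two halves of an interval have smaller levels.
Each cut $t$ is the midpoint of exactly one interval. If that interval has level $p$, we use $\tau_t=2\nu e_{p-1}\ge4\sqrt n\Delta$ at $t$.

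At each cut $t$ keep lists $U_t,S_t$ of length $4n-1$, initially arbitrary, with the associated $\Phi_t$ and $W_t$.
Let $U_0$ and $S_\ell$ consist of the empty word.
For $w\in\Sigma^\ell$ and $i<j$, define
\[ T_{i,j}=\big(g(u\,w[i+1,j]\,s)\big)_{u\in U_i,\,s\in S_j},\qquad
\widehat T_{i,j}=T_{i,i+1}W_{i+1}T_{i+1,i+2}\cdots W_{j-1}T_{j-1,j}. \]
The hypothesis is $h(w)=\widehat T_{0,\ell}$. It has width less than $4n$, because $T_{t-1,t}$ depends only on the $t$th letter of $w$.

For each interval $[i,j]$ of the splitting, with midpoint $t$, consider the pairs $(u\,w[i+1,t],\ w[t+1,j]\,s)$ with $u\in U_i$ and $s\in S_j$.
Assume that none of these pairs is improving at its cut.
We claim that $\widehat T_{i,j}$ is then $e_p$-close to $T_{i,j}$ for every interval of level $p$.
For $p=0$ the two matrices are equal.
Otherwise write $\widehat T_{i,t}=T_{i,t}+E$ and $\widehat T_{t,j}=T_{t,j}+E'$.
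By induction, the rows of $E$ and the columns of $E'$ have norm at most $2\nu e_{p-1}=\tau_t$. We have
\[ \widehat T_{i,j}-T_{i,j}=(T_{i,t}W_tT_{t,j}-T_{i,j})+EW_tT_{t,j}+T_{i,t}W_tE'+EW_tE' . \]
By Lemma~\ref{l:exchange}, each entry has absolute value at most $3\tau_t+3\tau_t+3\tau_t+\tau_t/2=e_p$, as claimed.

Consequently, a word with $|h(w)-g(w)|>2L\Delta$ yields an improving pair among $O(n^2\ell)$ candidates.
We use it to double one $\Phi_t$ and leave the other cuts unchanged.
If $|g|\le B$, then Hadamard's inequality gives $1\le\Phi_t\le(1+B^2/\Delta^2)^{4n}$.
So after at most $4n\ell\log(1+B^2/\Delta^2)$ updates, $h$ is $2L\Delta$-close to $g$.

To learn a POWA, apply this procedure to its observation function $g$, with $B=1$.
A counterexample for loss $3L$ satisfies $|h(w)-g(w)|>2L\Delta$, so it leads to an update.
Each update takes polynomially many membership queries and operations on rational matrices. \qed
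\end{proof}

\subsection{Cancelling denominators}

Suppose that a quantity $q$ is easy to compute across a cut, while $1/q$ is hard.
We plan to use a fraction $P(q_1,\dots,q_J)/(q_1\cdots q_J)$ in which $q_i$ is a copy of $q$ that crosses only the $i$th cut.
The fraction should equal $1/q$ when all the copies agree.
At the same time, the numerator should be able to cancel any chosen denominator, even if the sequence of copies changes its value a few times.

\begin{example}
The polynomial
\[ v_0v_p\Big(\sum_{j=1}^{p}v_{j-1}v_j-\sum_{j=1}^{p-1}v_j^2\Big) \]
equals $t^4$ on the constant sequence $(t,\dots,t)$, for every $p\ge1$.
On a sequence that consists of three constant runs with values $s,u,t$, it equals $sut(s-u+t)$, which is divisible by all three values.
\end{example}

We now show that each further change of value can be tolerated at the price of roughly doubling the degree.
To obtain the sharp exponent, we treat a cluster of nearby changes as a single change.

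Fix $d\ge1$. A sequence $(v_0,\dots,v_{pd})$, where $p\ge0$, has $p$ \emph{segments} $(v_{(j-1)d},\dots,v_{jd})$.
A segment is \emph{flat} if its entries are all equal. \emph{Contracting} it replaces it by a single entry.

\begin{lemma}\label{l:segments}
For each $k\ge1$ there is a family $Q_k$ of integer polynomials in $v_0,\dots,v_{pd}$, one for each $p\ge0$, such that
\begin{enumerate}
\item[(a)] $Q_k(t)=t^{D_k}$ on a one-element sequence, where $D_k=d2^{k-1}-d+1$;
\item[(b)] contracting a flat segment does not change the value of $Q_k$;
\item[(c)] $Q_k$ vanishes on every sequence that has fewer than $k$ segments and a zero entry.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $Q_1=v_0$. Given $Q_k$, write $[i,j]$ for $Q_k(v_{id},\dots,v_{jd})$ and define
\begin{align*}
X_j&=[0,j]\cdot v_{jd}^{\,d-1}\cdot[j,p] &&(0\le j\le p),\\
Y_j&=[0,j-1]\cdot v_{(j-1)d+1}\cdots v_{jd-1}\cdot[j,p] &&(1\le j\le p),\\
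Q_{k+1}&=X_0+X_p-\sum_{j=0}^pX_j+\sum_{j=1}^pY_j .
\end{align*}
For $p=0$ we get $Q_{k+1}(t)=t^{2D_k+d-1}$, which is (a).

Suppose that the $j$th segment is flat.
By (b) for $Q_k$, we have $X_{j-1}=Y_j=X_j$, and this is also the $X$-term of the new entry in the contracted sequence.
Every other $X$-term and $Y$-term keeps its value under the contraction, as the flat segment lies within one of its two brackets.
So the first and the last $X$-terms are unchanged, and $-X_{j-1}+Y_j-X_j$ becomes the single subtracted $X$-term of the new entry. This proves (b).

For (c), the case $p=0$ follows from (a). If $1\le p\le k$, then $Q_{k+1}=\sum_{j}Y_j-\sum_{0<j<p}X_j$.
Each bracket in this expression has fewer than $k$ segments, and the factors of each term together cover all the entries.
If some entry is zero, then each term has a zero factor. \qed
\end{proof}

For a sequence $v=(v_1,\dots,v_J)$, define the \emph{windows} $I_j=\{j,\dots,j+d\}\cap\{1,\dots,J\}$, for $1-d\le j\le J$.
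We count windows by their indices, so each position lies in exactly $d+1$ of them.
A window is \emph{uneven} if $v$ is not constant on it.

\begin{lemma}\label{l:cancel}
Let $k,d\ge1$ and $D=dD_k\le d^22^{k-1}$.
For every $J$ there are integer polynomials $P,P_1,\dots,P_J$ in $v_1,\dots,v_J$ such that $P(t,\dots,t)=t^D$ and
\[ P(v)=v_iP_i(v)\quad\text{for all $i$, whenever $v$ has fewer than $dk$ uneven windows.} \]
\end{lemma}
\begin{proof}
Extend $v$ by putting $v_i=v_1$ for $i<1$ and $v_i=v_J$ for $i>J$.
For each residue $\rho$ modulo $d$, let $v^\rho$ be the shortest stretch of the extended sequence that contains the positions $1,\dots,J$ and starts and ends at positions congruent to $\rho$.
Its non-flat segments correspond to the uneven windows $I_j$ with $j\equiv\rho$.
Put $P(v)=\prod_\rho Q_k(v^\rho)$. By (a) and (b), $P(t,\dots,t)=t^D$.

If $v$ has fewer than $dk$ uneven windows, then some $v^\rho$ has fewer than $k$ non-flat segments.
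Contracting the flat ones preserves the set of values.
By (b) and (c), we get $P(v)=0$ whenever such a sequence $v$ has a zero entry.

Now let $\mathbf 1=(1,\dots,1)$ and define
\[ P_i(v)=\big(P(v)-P(v-v_i\mathbf 1)\big)/v_i . \]
This is an integer polynomial, as the numerator vanishes identically for $v_i=0$.
The sequence $v-v_i\mathbf 1$ has the same uneven windows as $v$, and it has a zero entry.
Hence $P(v-v_i\mathbf 1)=0$ if $v$ has fewer than $dk$ uneven windows. \qed
\end{proof}

It remains to choose the denominator. For $m\ge2$ and $x,y\in\bits^{2m}$, let
\[ q(x,y)=1+(8m+9)(\ip{x,y}-m),\qquad \eta=\frac1{8m+8}, \]
where the inner product is taken over $\Z$.
The matrix $q$ is symmetric, has rank at most $2m+1$, and satisfies $1\le|q|\le18m^2$.
Its entrywise reciprocal is $\eta$-close to the indicator of $\ip{x,y}=m$.
The standard rank bound for Hadamard matrices shows that this reciprocal is hard, even for automata that read $x$ and $y$ several times.

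\begin{lemma}\label{l:recip}
Let $w(x,y)$ be a word made of $p$ pieces of fixed lengths, each depending only on $x$ or only on $y$.
If $h$ has width at most $R$ and $|h(w(x,y))-1/q(x,y)|\le\eta$ for all $x,y$, then $R^p\ge2^{m-1}/(m+1)$.
\end{lemma}
\begin{proof}
Expanding the matrix product at the boundaries between the pieces shows that the matrix $F(x,y)=h(w(x,y))$ has rank at most $R^p$.
For $0\le t\le m$ and $x',y'\in\bits^m$, let $F_t(x',y')=F(x'1^{m-t}0^t,\,y'1^{m-t}0^t)$.
This matrix is $2\eta$-close to the indicator of $\ip{x',y'}=t$.
Therefore $\sum_t(-1)^tF_t$ is $\frac14$-close to the Hadamard matrix $((-1)^{\ip{x',y'}})$, all of whose singular values equal $2^{m/2}$.
By the Eckart--Young theorem, the rank $r$ of this sum satisfies $(2^m-r)2^m\le4^m/16$.
Thus $(m+1)R^p\ge r\ge2^{m-1}$. \qed
\end{proof}

\subsection{Optimality of the exponent}

The cancellation of Lemma~\ref{l:cancel} may fail on sequences with many uneven windows.
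We suppress these sequences with one fingerprint per window.
Many fingerprints must fail before an error occurs, but only a few of them cross any one cut.

\begin{theorem}\label{t:lower}
For every $k\ge2$ there is $\theta>0$ such that the following holds for each fixed $\ell\ge k^22^k$ and all sufficiently large $n$.
There are a finite alphabet $\Sigma$ and a locally $(n,1)$-recognizable function on $\Sigma^\ell$ that is not $n^{(k-1)/2}$-close to any WA with at most $2^{n^\theta}$ states.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{l:cancel} with $d=k$ and $J=D+1$, and note that $J+1\le k^22^{k-1}+2\le\ell$.
Let $\Sigma=\bits^{2m}$, and let $\kappa$ satisfy the conclusion of Lemma~\ref{l:finger} with $b=2mk$ and $\varepsilon=2\sqrt{(b+1)/N}$.
We choose $m$ and $N$ later. The constants $c$ and $c'$ below depend only on $k$.

\paragraph{The function.}
Let $a_0,\dots,a_J$ be the first $J+1$ letters of the word; the other letters are ignored.
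Put $q_i=q(a_{i-1},a_i)$ and $\mathbf q=(q_1,\dots,q_J)$.
For a window $I_j$, let $z_j$ be the concatenation of the strings $a_{i-1}\oplus a_{i+1}$ over all $i$ with $i,i+1\in I_j$, padded with zeros to length $b$.
Since $q$ is symmetric, $z_j=0$ implies that $\mathbf q$ is constant on $I_j$. Define
\[ K=\prod_j\kappa(z_j),\qquad g=K\,\frac{P(\mathbf q)}{q_1\cdots q_J},\qquad g_i=K\,\frac{P_i(\mathbf q)}{\prod_{j\ne i}q_j}\quad(1\le i\le J). \]

\paragraph{Each cut is close to low rank.}
If fewer than $k^2$ of the strings $z_j$ are non-zero, then $g=g_i$ by Lemma~\ref{l:cancel}.
Otherwise $|K|\le\varepsilon^{k^2}$.
As $1\le|q_j|\le18m^2$, the functions $g$ and $g_i$ are $\delta$-close for $\delta=\varepsilon^{k^2}m^c$.

The cut $i$ lies between $a_{i-1}$ and $a_i$.
Each $q_j$ with $j\ne i$, and each $\kappa(z_j)$ with $i\notin I_j$, depends on only one side of this cut.
Each of the other $k+1$ fingerprints has rank at most $N$ across it.
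The polynomial $P_i(\mathbf q)$ has a constant number of monomials, and a monomial of degree $e$ in $q_i$ has rank at most $(2m+1)^e$.
Rank is submultiplicative under entrywise products, so $H_i(g_i)$ has rank at most $N^{k+1}m^c$, for $c$ large enough.
For $t>J$, the matrix $H_t(g)$ has rank at most $1$.
Hence $g/\delta$ is locally $(N^{k+1}m^c,1)$-recognizable.

\paragraph{No small automaton is close.}
Choose $m=\lceil n^{2\theta}\rceil$ and $N=\lfloor(n/m^c)^{1/(k+1)}\rfloor$.
Then $g/\delta$ is locally $(n,1)$-recognizable.
Since $\frac{k^2}{2k+2}>\frac{k-1}2$, for sufficiently small $\theta$ and large $n$ we have $\varepsilon<1$ and
\[ \eta/\delta\ \ge\ n^{k^2/(2k+2)}\,m^{-c'}\ \ge\ n^{(k-1)/2} . \]
Suppose that a WA with $R$ states computes a function $h$ that is $n^{(k-1)/2}$-close to $g/\delta$.
Then $\delta h$ is $\eta$-close to $g$.
On the alternating word $xyxy\dots$, we have $K=1$ and $q_i=q(x,y)$ for all $i$, so
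\[ g(xyxy\dots)=\frac{q(x,y)^D}{q(x,y)^{D+1}}=\frac1{q(x,y)} . \]
Lemma~\ref{l:recip} gives $R^\ell\ge2^{m-1}/(m+1)$. For large $n$, this implies $R>2^{n^\theta}$. \qed
\end{proof}

For large $\ell$ we may take $k=\lfloor\log\ell-2\log\log\ell\rfloor$.
This gives an exponent of at least $\frac12\log\ell-\log\log\ell-1$, against $\frac12\lceil\log\ell\rceil$ in Theorem~\ref{t:upper}.
Polynomial bounds fail over small alphabets too.

\begin{corollary}\label{c:binary}
For every $a$ there is $\theta>0$ such that, for all large $n$, there are $\ell\le n$ and a locally $(n,1)$-recognizable function on $\bits^\ell$ that is not $(n\ell)^a$-close to any WA with at most $2^{n^\theta}$ states.
\end{corollary}
\begin{proof}
Repeat the construction with $J=2D+1$ and $g=KP(\mathbf q)^2/(q_1\cdots q_J)$, and write the letters in binary, so that $\ell=2m(J+1)$.
A cut inside $a_i$, or right after it, is crossed only by $q_i$, $q_{i+1}$ and the at most $k+2$ fingerprints whose windows contain $i$ or $i+1$.
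At this cut, replace $P^2/(q_iq_{i+1})$ by $P_iP_{i+1}$. For $i=0$ and $i=J$, only one denominator has to be cancelled.
The error is at most $\varepsilon^{k^2}m^c$ as before, and the rank is at most $N^{k+2}m^c$.
The same argument, with $J+1$ pieces in Lemma~\ref{l:recip}, now gives any exponent below $k^2/(2k+4)$.
For large $k$, this exceeds $2a$. \qed
\end{proof}

\subsection{Hardness of learning}

The functions above are far from every small WA, so they cannot serve as targets for a learner.
To obtain a target, we place an encryption of $x$ next to $y$.
An automaton that knows the secret key can then compute $q(x,y)$ in its state and divide by it.
If the encryption is switched to a mode in which it carries no information, Lemma~\ref{l:recip} applies again.
A learner would therefore tell the two modes apart.

Let $\mu=pp'$ be a product of two distinct random $\lambda$-bit primes.
The \emph{quadratic residuosity assumption}~\cite{GM} states that no probabilistic polynomial-time algorithm, given $\mu$ and $\zeta\in\Z_\mu^*$, distinguishes with non-negligible advantage between a random square $\zeta$ and a random $\zeta$ that is a non-square modulo both $p$ and $p'$.
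In the latter case we call $\zeta$ a \emph{pseudosquare}.

We use two results on circuits.
Iterated multiplication and division of integers have Boolean circuits of bounded fan-in and logarithmic depth, constructible in polynomial time~\cite{BCH}.
Every such circuit with one output can be converted in polynomial time into a branching program of width $5$ and polynomial length, each instruction of which reads one fixed input bit~\cite{Barrington}.
A deterministic automaton with five states per position can run this program on polynomially many consecutive copies of the input, executing one instruction per copy~\cite{PW}.

\begin{theorem}\label{t:hard}
Under the quadratic residuosity assumption, there is no constant $a$ for which POWA over $\bits$ can be learned with loss $(n\ell)^a$ in polynomial time, with WA as hypotheses.
This holds even for randomized learners that succeed with probability $\frac23$ and run in time polynomial in $n$, $\ell$, $1/\Delta$ and the bit length of the weights of the target.
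\end{theorem}
\begin{proof}
Suppose that such a learner exists for an integer $a\ge1$. We construct a distinguisher with input $(\mu,\zeta)$.
It uses a constant $k$ and a number $m=O(\log\lambda)$, both fixed below.
Throughout, $\lambda$ is large and $c$ is a sufficiently large integer that depends only on $k$.

\paragraph{Encryption.}
For a bit $e$ and $r\in\Z_\mu^*$, put $\xi=\zeta^er^2$ and $\Enc(e,r)=(\xi,\xi^2,\xi^4,\dots,\xi^{2^{\lambda-1}})\bmod\mu$.
Call a tuple $(e,r,r',C)$ \emph{valid} if $rr'\equiv1\pmod\mu$ and $C=\Enc(e,r)$.
Validity is checked in logarithmic depth, as all the squarings can be verified in parallel.
To \emph{decrypt} $C$, multiply the entries selected by the binary digits of $(p-1)/2$, and output $0$ if the product is $1$ modulo $p$, and $1$ otherwise.
This also takes logarithmic depth.
If $\zeta$ is a pseudosquare, then $\Enc(e,r)$ decrypts to $e$ by Euler's criterion.

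Hence there is a fixed polynomial $\rho=\rho(\lambda)$ such that both tasks are performed by deterministic automata with five states per position that read $\rho$ copies of their input.
The automaton for validity can be constructed from $(\mu,\zeta)$ in polynomial time. The automaton for decryption depends on $p$.

\paragraph{Blocks.}
A \emph{block} is a bit string $z=\alpha_1\dots\alpha_{2m}\beta_1\dots\beta_{2m}$ of a fixed length $b=O(m\rho\lambda^2)$.
Each $\alpha_j$ consists of $\rho$ fields of the format $(e,r,r',C)$.
Each $\beta_j$ consists of a bit $y_j$ and $\rho$ fields of the format $C$.
The block is \emph{coherent} if, for every $j$, all fields of $\alpha_j$ are equal and all fields of $\beta_j$ are equal to their component $C$.
These conditions are equalities between bits, so the coherent blocks form the kernel of an explicit linear map $\Lambda\colon\bits^b\to\bits^b$.

For an arbitrary block $z$, let $V(z)=1$ if the automaton for validity accepts every $\alpha_j$, and let $V(z)=0$ otherwise.
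Let $x_j$ be the bit $e$ in the first field of $\alpha_j$, and let $\tilde x_j$ be the output of the automaton for decryption on the fields of $\beta_j$.
Put $q(z)=q(x,y)$ and $\tilde q(z)=q(\tilde x,y)$. Then
\begin{equation}\label{e:dec}
\tilde q(z)=q(z)\quad\text{if $\zeta$ is a pseudosquare, $z$ is coherent and $V(z)=1$.}
\end{equation}
The function $V$ has width at most $5$.
Any function of $\tilde q(z)$ has width at most $10(2m+1)$, since it suffices to store $y_j$, the state of decryption, and a partial sum of $\ip{\tilde x,y}$.

\paragraph{A public function and a secret automaton.}
Apply Lemma~\ref{l:cancel} with $d=1$ and $J=kD+1$.
Draw $\kappa$ as in Lemma~\ref{l:finger}, with $\varepsilon=1/\lambda$ and $N=4(b+1)\lambda^2$.
We assume that the conclusion of that lemma holds; it fails with probability at most $2^{-b}$.
A word of length $\ell=Jb$ is a sequence of blocks $z_1\dots z_J$.
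Write $q_i=q(z_i)$ and $\tilde q_i=\tilde q(z_i)$, evaluate $P$ and all $P_i$ at $(q_1,\dots,q_J)$, and define
\begin{gather*}
K=\prod_{i=1}^JV(z_i)\,\kappa(\Lambda z_i)\prod_{i=1}^{J-1}\kappa(z_i\oplus z_{i+1}),\qquad
g=K\,\frac{P^k}{q_1\cdots q_J},\\
f=\frac K{\tilde q_1\cdots\tilde q_J}\ \sum_{T\subseteq\{1,\dots,J\},\ |T|<k}P^{k-|T|}\prod_{i\in T}P_i\cdot(\tilde q_i-q_i).
\end{gather*}
The function $g$ is computable in polynomial time without knowing $p$. Both $|f|$ and $|g|$ are at most $m^c|K|$.

The function $f$ involves no division by any $q_i$.
Its sum expands into $m^{O(1)}$ monomials in the input bits and the $\tilde q_i$, where the exponent depends only on $k$.
Each monomial, divided by $\tilde q_1\cdots\tilde q_J$, is a product over the blocks of functions of width at most $10(2m+1)$.
The factor $K$ has width at most $5N^3$, as its fingerprints fall into three families, each on pairwise disjoint intervals.
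So $f$ has width at most $N^3m^c$.

Thus $f/m^c$ has values in $[-1,1]$ and is computed by a WA $\aut$ with at most $(\ell+1)N^3m^c$ states and rational weights of $O(\log\lambda)$ bits.
There is an absolute constant $c_0$ such that this number of states and $\ell$ are at most $n=\lambda^{c_0}$ for large $\lambda$, whatever the constant $k$ and the constant in $m=O(\log\lambda)$ are.

\paragraph{The observations are public.}
Let $\zeta$ be a pseudosquare. We claim that $f=g$ on every word with $|K|>\lambda^{-k}$.
On such a word, all $V(z_i)$ equal $1$, and fewer than $k$ fingerprints have a non-zero argument.
So $(q_1,\dots,q_J)$ has fewer than $k$ uneven windows, and $P=q_iP_i$ for all $i$.
By~\eqref{e:dec}, there are also fewer than $k$ indices with $\tilde q_i\ne q_i$. Hence
\[ \prod_{i=1}^J\frac{\tilde q_i}{q_i}=\prod_{i=1}^J\Big(1+\frac{\tilde q_i-q_i}{q_i}\Big)=\sum_{|T|<k}\ \prod_{i\in T}\frac{\tilde q_i-q_i}{q_i}. \]
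Multiplying by $KP^k/(\tilde q_1\cdots\tilde q_J)$ gives $g=f$, as claimed.

Take the resolution $\Delta=\lambda^{-(k-1)}$.
On the remaining words, both $f/m^c$ and $g/m^c$ have absolute value at most $\lambda^{-k}<\Delta/2$, so both are rounded to $0$.
Therefore, on \emph{every} word, the observation of $\aut$ is the rounding of $g/m^c$.

\paragraph{The parameters.}
Set $k=2ac_0+2$. The error allowed to the learner is then
\[ (n\ell)^a\Delta\le1/\lambda\le\eta/m^c . \]
Its running time on $\aut$ is at most $R=\lambda^{c_1}$, for a constant $c_1$ that does not depend on the constant in $m=O(\log\lambda)$.
Set $m=\lceil4Jc_1\log\lambda\rceil$, so that $R^{2J}<2^{m-1}/(m+1)$.

\paragraph{The distinguisher.}
A \emph{test word} is drawn as follows.
Choose $x,y\in\bits^{2m}$ and $r_1,\dots,r_{2m}\in\Z_\mu^*$ uniformly.
Form the coherent block $z$ with the fields $(x_j,r_j,r_j^{-1},\Enc(x_j,r_j))$ and the bits $y_j$, and output $z^J$.
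On this word $K=1$ and $g=1/q(x,y)$.

The distinguisher runs the learner for $R$ steps and answers membership queries by rounding $g/m^c$.
For each hypothesis $h$, it draws $\lambda2^{4m}$ fresh test words.
If one of them satisfies $|m^ch-g|>\eta$, it is returned as a counterexample.
Otherwise the distinguisher stops and answers ``pseudosquare''.
If this never happens, it answers ``square''.
Since $m=O(\log\lambda)$, it runs in polynomial time.

Let $\zeta$ be a pseudosquare.
Then $f=g$ on test words, so until the distinguisher stops, all its answers are those of a legitimate teacher for $\aut$.
A hypothesis with which the learner succeeds passes the test.
Hence the answer is ``pseudosquare'' with probability at least $\frac23-o(1)$.

Let $\zeta$ be a square. A test word can then be generated, with the same distribution, in two stages.
First, choose uniform squares $\xi_j\in\Z_\mu^*$ and, for $e\in\bits$, uniform square roots $r_{j,e}$ of $\xi_j\zeta^{-e}$.
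Second, choose $x$ and $y$ uniformly and put $r_j=r_{j,x_j}$.
Once the first stage is fixed, $\alpha_1\dots\alpha_{2m}$ depends only on $x$, and $\beta_1\dots\beta_{2m}$ depends only on $y$.
So the test word consists of $2J$ pieces as in Lemma~\ref{l:recip}.
Every hypothesis $h$ has at most $R$ states, and by that lemma some pair $(x,y)$ satisfies $|m^ch-g|>\eta$.
Each test word therefore refutes $h$ with probability at least $2^{-4m}$, and the answer is ``pseudosquare'' with probability at most $Re^{-\lambda}=o(1)$.

The distinguisher has constant advantage, which contradicts the assumption. \qed
\end{proof}

\section{Conclusions}

The correspondence between low-rank Hankel matrices and small weighted automata is not polynomially stable under partial observation.
For fixed word length $\ell$, growing $n$ and unrestricted alphabets, passing from the matrices to an automaton costs about $\frac12\log\ell\cdot\log n$ bits of precision, and allowing quasi-polynomially many states does not reduce this cost.
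Under the quadratic residuosity assumption, the same mechanism prevents efficient learning with polynomial loss and automata as hypotheses, even when the target is a small automaton.

Our bounds match only when $n$ is large compared with $\ell$.
When $\ell$ is polynomial in $n$, they place the loss between superpolynomial and $n^{O(\log n)}$, and its exact order remains open.
We also do not know whether the assumption in Theorem~\ref{t:hard} can be weakened or removed.

\end{document}
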